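\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{Continuous-Time Mean--Variance Portfolio Selection:\\
A Sharp Theorem for Inexact Policy Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study policy iteration for the exploratory mean--variance (MV) problem of Wang and Zhou when each improvement step contains errors. The market may have several assets, jumps, and unbounded path-dependent coefficients. Suppose that a step has relative error $\eta$ and additive error $\kappa$, with $\eta+2\kappa<1$. We prove that it turns a bound $s\ge\kappa/(1-\eta-\kappa)$ on the relative distance from the optimum into the bound
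\[
1-\frac{(1-\kappa)(1-s^2)}{1+\eta s},
\]
whatever the market, the horizon and the temperature. We deduce that the iteration is globally stable and that it converges to the optimal policy when the additive errors vanish, even if the Sharpe ratios are unbounded. A market with one defaultable asset attains the bound at every step, and in that market the iteration can diverge as soon as $\eta+2\kappa\ge1$. These results concern policies whose mean is linear in wealth. Outside this class, we show that the improvement step cannot always be repeated.

\bigskip
\noindent{\bf Key words.} Reinforcement learning, mean--variance portfolio selection, entropy regularization, policy improvement theorem, approximate policy iteration, opportunity process.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) methods for portfolio choice usually alternate between evaluating a policy and improving it. For the continuous-time mean--variance (MV) problem of \citet{ZL}, this procedure was justified by \citet{WZ} in the entropy-regularized framework of \citet{WZZ}. They proved two results about it in the Black--Scholes market.\footnote{These are Theorems 5 and 6 of the May 2019 arXiv version.} Their policy improvement theorem (PIT) says that a certain Gaussian update does not increase the cost, provided that the current value function is smooth and strictly convex and that the update is admissible. Their convergence theorem says that two updates reach the optimum from a suitable Gaussian policy whose mean is linear in wealth.

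However, the two-step phenomenon relies on deterministic coefficients, and the PIT does not say how much a step gains. Both results also assume that the step is exact. An agent who learns from data makes an error at every step, and she needs to know how large the errors can be before they undo her progress.

Earlier work on these questions falls into three groups. The first treats general entropy-regularized control problems. Convergence of exact policy iteration, in some cases with exponential or super-exponential rates, was proved by \citet{HWZ}, \citet{MWZ}, \citet{TWZ} and \citet{DWYZ}. These papers concern Markov diffusions. When they allow control of the diffusion coefficient they keep it bounded and nondegenerate, which excludes the MV problem. \citet{PT} handle non-Markovian problems by a different iteration. The second group treats linear--quadratic (LQ) problems, where policy iteration is Newton's method for a Riccati equation (\citealp{Kleinman}; see \citealp{Peng} for bounded random coefficients). Its robustness to errors has been studied for the regulator with constant matrices by \citet{KTR}, \citet{PJ} and \citet{LQR26}, with tolerances that depend on the system. The third group treats the MV problem itself. \citet{BT} found the optimal exploratory policy under L\'evy jumps. The work closest to ours is \citet{CCW}, on one stock with Markovian stochastic volatility. Their Theorem 3.1 gives convergence of exact iteration from a zero-mean policy, without a rate. Their Theorem 4.4 gives a quadratic rate up to sampling errors, locally and within a parametric family.

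In this paper we determine the global worst-case behavior of inexact policy iteration for the exploratory MV problem. We allow several assets, incompleteness, jumps and arbitrary predictable coefficients. We require an equivalent martingale measure with square-integrable density, and an integrability condition that keeps the entropies finite. The policies have a mean that is linear in wealth, with a random slope.

Our main contribution is a quantitative PIT (Theorem \ref{PIT}). We measure a policy by the relative $L^2$ error $\varepsilon$ of the terminal wealth that its mean produces. A step with relative error $\eta$ and additive error $\kappa$ transforms a bound $s$ on $\varepsilon$ by the map
\begin{equation}\label{F}
F(s):=1-\frac{(1-\kappa)(1-s^2)}{1+\eta s},
\end{equation}
as long as $\kappa/(1-\eta-\kappa)\le s<1$. Admissibility of the new policy is part of the conclusion. The map $F$ is attained along entire orbits (Theorem \ref{sharp}). Hence $\eta+2\kappa<1$ is the exact condition for stability in all markets, and $\kappa/(1-\eta-\kappa)$ is the exact worst-case limiting error. Without errors, $F(s)=s^2$, the familiar normal form of Newton's method for a quadratic polynomial.

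The second contribution is a convergence theorem (Theorem \ref{conv}) that needs no bound on the Sharpe ratios. When these are unbounded, as in many stochastic volatility models, $\varepsilon$ can equal $1$ and then carries no information. We overcome this by proving the PIT relative to an arbitrary benchmark strategy. The proof uses the Bellman function method (see \citealp{NTV}), with a function built from a sup-convolution (see \citealp{LL}). The structure of the classical MV problem is taken from \citet{CK}.

The paper proceeds as follows. Section 2 formulates the problem. Section 3 evaluates linear policies and identifies the optimum. Section 4 proves the improvement and convergence theorems. Section 5 gives examples showing that they are sharp and that the class of policies cannot be enlarged freely. Section 6 concludes.

\section{Formulation of Problem}

\subsection{Classical MV problem}

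Fix $T>0$. Let $W$ be a multi-dimensional Brownian motion. Let $J$ be an independent Poisson random measure on $[0,T]\times E$, where $E$ is Polish, with $\sigma$-finite intensity $dt\,\nu(de)$ and compensated measure $\tilde J$. Their augmented filtration is $\mathbb F$. Unless stated otherwise, processes are $\mathbb F$-adapted, and $\tau$ is an $\mathbb F$-stopping time with values in $[0,T]$. We write $\E_\tau$ for conditional expectation at $\tau$, $\|\cdot\|$ for the essential supremum of a process, and $|k|_H^2:=k'Hk$. In $dt$-integrals we do not distinguish a process from its left limit.

The discounted gains of the $d$ risky assets follow
\[
dS_t=b_t\,dt+\sigma_t\,dW_t+\int_E\gamma_t(e)\,\tilde J(dt,de),
\]
with predictable coefficients. Put $c:=\sigma\sigma'+\int\gamma\gamma'\,d\nu$. We assume:
\begin{itemize}
\item[(A1)] $c$ is positive definite and $\int_0^T(|b_t|+\tr c_t)\,dt<\infty$ a.s.
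\item[(A2)] $S$ has an equivalent local martingale measure whose density process $Z$ is square-integrable.
\end{itemize}
The market of \citet{WZ} is $dS_t=\sigma(\rho\,dt+dW_t)$ with constant $\sigma$ and $\rho$.

A \emph{classical wealth process} on $[\tau,T]$ has the form $Y=Y_\tau+\int_\tau^\cdot\vartheta'dS$, with $\vartheta$ predictable and $S$-integrable. The MV investor minimizes the variance of $Y_T$ subject to $\E[Y_T]=z$. With a Lagrange multiplier $w$, she minimizes $\E[(Y_T-w)^2]-(w-z)^2$.

A \emph{gain} is a predictable $S$-integrable process $K$. We denote by $\cE^K_{\tau,\cdot}$ the solution of $dX=-X_-K'dS$ on $[\tau,T]$ with $X_\tau=1$. It describes how $Y-w$ evolves under the feedback $\vartheta=-K(Y_--w)$.

Let $\mathcal C$ be the set of bounded semimartingales $P$ with $P>0$, $P_->0$ and
\begin{equation}\label{decomp}
dP_t=a^P_t\,dt+(\Lambda^P_t)'dW_t+\int_E\Gamma^P_t(e)\,\tilde J(dt,de).
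\end{equation}
For $P\in\mathcal C$ define
\begin{equation}\label{gH}
g^P:=P_-b+\sigma\Lambda^P+\int\Gamma^P\gamma\,d\nu,\qquad
H^P:=P_-\sigma\sigma'+\int(P_-+\Gamma^P)\gamma\gamma'\,d\nu .
\end{equation}
At an atom $(t,e)$ of $J$ we have $P_{t-}+\Gamma^P_t(e)=P_t$. Moreover, a predictable set that a.s.\ contains no atom is null for $d\mathbb P\,dt\,d\nu$. So an inequality between such processes that holds at all times passes to the functions $P_-+\Gamma^P$. In particular, $H^P$ is positive definite, $H^P\le\|P\|c$, and $P\mapsto H^P$ is positively homogeneous and order preserving.

We use the following results of \citet{CK}. See their Section 3, in particular Theorem 3.25, together with Definition 2.2, Corollary 2.5 and Remark 2.8.

\begin{proposition}[\v Cern\'y and Kallsen]\label{CKprop}
Under {\rm(A1)--(A2)} there is $L\in\mathcal C$, the opportunity process, with $L\le L_T=1$ and the following properties. Put $K^*:=(H^L)^{-1}g^L$.
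\begin{itemize}
\item[\rm(i)] $a^L=(g^L)'K^*$.
\item[\rm(ii)] $K^*$ is a gain, and $L_\tau=\E_\tau[(\cE^{K^*}_{\tau,T})^2]$ for every $\tau$.
\item[\rm(iii)] $Z\cE^{K^*}_{\tau,\cdot}$ is a martingale on $[\tau,T]$. There are $G^j=\int_0^\cdot(\vartheta^j)'dS$, with $\vartheta^j$ bounded and $\E[\sup|G^j|^2]<\infty$, such that $G^j_T\to\cE^{K^*}_{\tau,T}-1$ in $L^2$.
\end{itemize}
\end{proposition}

It follows that for every $\tau$ there are classical wealth processes $Y^j$ on $[\tau,T]$ with
\begin{equation}\label{approx}
Y^j_\tau=1,\qquad \E[\sup|Y^j|^2]<\infty,\qquad \E_\tau[(Y^j_T)^2]\to L_\tau\ \text{ a.s.}
\end{equation}
Indeed, put $\chi=\cE^{K^*}_{\tau,T}-1$ and $A_k=\{\E_\tau[Z_T^2]\le kZ_\tau^2\}$. Since $ZG^j$ is a martingale, (iii) gives $G^j_\tau=\E_\tau[Z_T(G^j_T-\chi)]/Z_\tau$. Hence $\one_{A_k}G^j_\tau\to0$ in $L^2$. The terminal values of $1+\one_{A_k}(G^j-G^j_\tau)$ therefore tend to $1+\chi$ in $L^2$ as $j\to\infty$ and then $k\to\infty$. A diagonal subsequence satisfies \eqref{approx}.

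\subsection{Exploratory MV problem}

We model exploration as in \citet{WZ}, with the independent noise used by \citet{DDJ} and, for jumps, by \citet{BT}. Add an independent Brownian motion $B$, and attach to each atom of $J$ an independent uniform mark $\xi\in(0,1)$. Let $\bar J$ be the compensated marked measure and $\mathbb G$ the enlarged filtration. Every $\mathbb F$-martingale is a $\mathbb G$-martingale, so we may read $\E_\tau$ in $\mathbb G$.

A control is a $\mathbb G$-predictable process $\pi$ of densities on $\mathbb R^d$, with mean $m$, covariance $C$ and entropy $\cH(\pi_t)=-\int\pi_t\ln\pi_t\,du$. Let $u_t(\xi)$ be a predictable map that sends the uniform law to $\pi_t$. The \emph{exploratory wealth} is a semimartingale $X$ with\footnote{As usual for unbounded integrands, \eqref{wealth} is required to hold after multiplication by the indicator of $\{|m|+\tr C\le k\}$, for each $k$. We regard a classical wealth process as the case $C=0$.}
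\begin{equation}\label{wealth}
dX_t=m_t'\,dS_t+\sqrt{\tr(\sigma_t'C_t\sigma_t)}\,dB_t+\int(u_t(\xi)-m_t)'\gamma_t(e)\,\bar J(dt,de,d\xi).
\end{equation}
In the Black--Scholes market, \eqref{wealth} has the drift and quadratic variation prescribed by \citet{WZ}.

A control is \emph{admissible} at $(t,x)$ if $X$ exists on $[t,T]$ with $X_t=x$, if $\E\int_t^T|\cH(\pi_v)|\,dv<\infty$, and if $\E[L_\varsigma X_\varsigma^2]$ is bounded over all $\mathbb G$-stopping times $\varsigma\in[t,T]$. The last condition holds whenever $\E[\sup X^2]<\infty$. For a temperature $\lambda>0$, the cost is
\begin{equation}\label{cost}
\E_t\Big[(X_T-w)^2-\lambda\int_t^T\cH(\pi_v)\,dv\Big]-(w-z)^2 .
\end{equation}
Its essential infimum over admissible controls is the optimal value $V(t,x;w)$. The cost of a feedback policy $\bpi$ is denoted by $V^{\bpi}(t,x;w)$. To keep the entropies finite we assume:
\begin{itemize}
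\item[(A3)] $\E\int_0^T\big(|\ln\det c_t|+|\ln\det H^L_t|\big)\,dt<\infty$.
\end{itemize}
Assumptions (A1)--(A3) are in force from now on. The multiplier $w$ is fixed. In proofs we translate wealth so that $w=0$, and we omit the constant $(w-z)^2$.

\section{Policy Evaluation and the Optimal Policy}

This section is preparatory. It combines the arguments of \citet{WZ} and \citet{CK} in the form needed later.

\subsection{Evaluation of a gain}

We say that a semimartingale $\Phi$ has \emph{drift} $\alpha$ if $\int\one_{A_k}(d\Phi-\alpha\,dt)$ is a local martingale for some predictable sets $A_k$ increasing to the whole space. In two cases $\alpha$ is pathwise integrable and $\Phi-\int\alpha\,dt$ is itself a local martingale. The first is that the running supremum of $|\Phi|$ is locally integrable, which holds if $\E|\Phi_\varsigma|$ is bounded over stopping times. The second is that $\Phi\ge0$ and $\int|\alpha|\,dt<\infty$ a.s. Both are standard facts about $\sigma$-martingales (\citealp{Kallsen}).

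For $P\in\mathcal C$, drop the superscripts in \eqref{decomp}--\eqref{gH} and set
\[
\tilde K:=H^{-1}g,\qquad R:=g'\tilde K-a .
\]
We call $\tilde K$ the \emph{greedy gain} and $R$ the \emph{Bellman residual}. For $P=L$ they are $K^*$ and $0$. Let $X$ satisfy \eqref{wealth}, and let $dY=\vartheta'dS$. By It\^o's formula, $PX^2$ has drift $aX^2+2Xg'm+m'Hm+\tr(HC)$, and $PXY$ has drift $aXY+Xg'\vartheta+Yg'm+m'H\vartheta$. Completing the squares, we find
\begin{align}
\text{drift of }PX^2&=|m+\tilde KX|_H^2+\tr(HC)-RX^2,\label{d1}\\
\text{drift of }PXY&=(m+\tilde KX)'H(\vartheta+\tilde KY)-RXY.\label{d2}
\end{align}

A gain $K$ is \emph{regular} if $L_\tau\le\E_\tau[(\cE^K_{\tau,T})^2]\le\text{const}$ for all $\tau$. For example, $0$ and $K^*$ are regular. Lemma \ref{ident} will show that the lower bound is automatic for admissible wealth processes.

\begin{lemma}\label{eval}
Let $K$ be regular. There is $P=P^K\in\mathcal C$ with $P_\tau=\E_\tau[(\cE^K_{\tau,T})^2]$ for all $\tau$. It satisfies
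\[
R=|K-\tilde K|_H^2,\qquad \int_0^T\big(R+|\tilde K|_H^2\big)\,dt<\infty\ \text{ a.s.}
\]
Every predictable $\hat K$ with $\int_0^T|\hat K|_H^2\,dt<\infty$ is a gain. The last two terms of \eqref{wealth} define a semimartingale whenever $\int_0^T\tr(HC)\,dt<\infty$.
\end{lemma}

\begin{proof}
Let $\tau_0=0$, and let $\tau_{j+1}$ be the first time after $\tau_j$ at which $K'\Delta S=1$, or $T$ if there is none. Almost surely $\tau_j=T$ for large $j$. Each path of $\cE^K_{\tau_j,\cdot}$ is bounded away from zero on $[\tau_j,\tau_{j+1})$. On this interval put
\[
P_t=\E_t[(\cE^K_{\tau_j,T})^2]/(\cE^K_{\tau_j,t})^2,
\]
and put $P_T=1$. This is a semimartingale. The flow property of $\cE^K$ gives the formula for $P_\tau$, and shows that $P(\cE^K_{\tau,\cdot})^2$ is a martingale. By the section theorem, $L\le P\le\text{const}$.

By martingale representation, $P$ has the form \eqref{decomp} with a predictable finite variation term $dA$ in place of $a\,dt$. Apply the computation leading to \eqref{d1} to the martingale $P(\cE^K_{\tau_j,\cdot})^2$. It gives $dA=(2g'K-K'HK)\,dt$ on $(\tau_j,\tau_{j+1}]$. Hence $P\in\mathcal C$ and $R=|K-\tilde K|_H^2$.

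Next put $p=1+\Gamma^P/P_-$ and $l=1+\Gamma^L/L_-$. For $k\in\mathbb R^d$,
\[
\frac{k'g}{P_-}=\frac{k'g^L}{L_-}+k'\sigma\Big(\frac{\Lambda^P}{P_-}-\frac{\Lambda^L}{L_-}\Big)+\int(p-l)\,k'\gamma\,d\nu .
\]
We have $|k'g^L|\le\sqrt{a^L}\,|k|_{H}$, by Proposition \ref{CKprop}(i) and $H^L\le H$. Also $|\sigma'k|^2+\int p\,(k'\gamma)^2d\nu=|k|_H^2/P_-$. Since $l/p\le P_-/L_-$,
\[
\frac{(p-l)^2}{p}=(\sqrt p-\sqrt l)^2\big(1+\sqrt{l/p}\big)^2\le\frac{8P_-}{L_-}\big((p-1)^2+(l-1)^2\big).
\]
The right side is a.s.\ integrable for $dt\,d\nu$, because $P$ and $L$ are bounded and $1/L_-$ has bounded paths. The Cauchy--Schwarz inequality now gives $|k'g|\le\psi|k|_H$ for all $k$, where $\int_0^T\psi^2dt<\infty$ a.s. Taking $k=\tilde K$ yields $|\tilde K|_H\le\psi$. Then $R=|\tilde K|_H^2-a$ is integrable too.

Finally, the stochastic exponential of $\int(dP-a\,dt)/P_-$ is a positive local martingale. After localization it defines an equivalent measure, as in the opportunity-neutral change of measure of \citet{CK}. Under this measure $S$ has drift $g/P_-$, and its martingale part has covariance rate $H/P_-$. Since $|\hat K'g|\le|\hat K|_H|\tilde K|_H$, the process $\hat K$ is $S$-integrable. The marks remain uniform and $\int(u-m)\,d\xi=0$. So the last two terms of \eqref{wealth} acquire no drift, and they have variance rate $\tr(HC)/P_-$. Both conclusions are invariant under an equivalent change of measure.
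\end{proof}

\begin{lemma}\label{ident}
Let $K$ be regular and $P=P^K$. Let $X$ be a classical or exploratory wealth process on $[\tau,T]$ with $\sup_\varsigma\E[P_\varsigma X_\varsigma^2]<\infty$. Suppose that $K=K^*$ or that $m=-KX_-$. Then $PX^2$ is a submartingale, and
\begin{equation}\label{identity}
\E_\tau[X_T^2]=P_\tau X_\tau^2+\E_\tau\int_\tau^T\big(|m+KX|_H^2+\tr(HC)\big)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
In both cases the drift \eqref{d1} equals the integrand in \eqref{identity}. Fix $t$ and put $Y=\cE^K_{t\vee\tau,\cdot}$. In both cases the drift \eqref{d2} vanishes. The process $PY^2$ is a uniformly integrable martingale, and $\sqrt PX$ is bounded in $L^2$ over stopping times. Hence $PXY$ is of class (D), and so it is a martingale.

On $\{t\ge\tau\}$ this gives $P_tX_t=\E_t[X_TY_T]$. By the Cauchy--Schwarz inequality, $P_tX_t^2\le\E_t[X_T^2]$. By right continuity, $PX^2$ is of class (D). Localization and monotone convergence complete the proof.
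\end{proof}

Apply \eqref{identity}, with the gain $K^*$, to $\cE^K_{\tau,\cdot}$ and to $\cE^K_{\tau,\cdot}-\cE^{K^*}_{\tau,\cdot}$. For regular $K$ we obtain
\begin{equation}\label{dist}
P^K_\tau-L_\tau=\E_\tau\int_\tau^T|K-K^*|^2_{H^L}(\cE^K_{\tau,t})^2\,dt=\E_\tau\big[(\cE^K_{\tau,T}-\cE^{K^*}_{\tau,T})^2\big].
\end{equation}
The number
\[
\varepsilon(K):=\big\|1-L/P^K\big\|^{1/2}\in[0,1]
\]
is therefore the largest relative $L^2$ error, over all starting times, in the terminal value of $Y-w$ under $K$.

\subsection{Linear policies and Gaussian optimality}

A \emph{linear policy} has the form $\bpi(u;t,x,w)=q_t(u+K_t(x-w))$. Here $K$ is a gain, and $q$ is a predictable process of centered densities, not necessarily Gaussian, with covariance $C$. The policy is \emph{regular} if $K$ is regular and
\[
\E\int_0^T\big(\tr(H^{P^K}C)+|\cH(q)|\big)\,dt<\infty .
\]
The initial policies in the convergence theorem of \citet{WZ} are regular. In every market, so is the policy with $K=0$ and $q=\cN(0,c^{-1})$.

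We recall the Gibbs identity. Let $H$ be positive definite and $m_0\in\mathbb R^d$. For a density $f$ with mean $m$ and covariance $C$,
\begin{equation}\label{gibbs}
|m-m_0|_H^2+\tr(HC)-\lambda\cH(f)=\lambda\KL\Big(f\,\Big\|\,\cN\big(m_0,\tfrac\lambda2H^{-1}\big)\Big)+\frac\lambda2\ln\det\frac{H}{\pi\lambda}.
\end{equation}

\begin{theorem}\label{opt}
A regular linear policy is admissible at every $(t,x)$. With $P=P^K$, its value is
\begin{equation}\label{Vpi}
V^{\bpi}(t,x;w)=P_t(x-w)^2+\E_t\int_t^T\big(\tr(H^PC)-\lambda\cH(q)\big)\,dv-(w-z)^2 .
\end{equation}
The regular linear policy $\bpi^*=\cN\big(-K^*(x-w),\frac\lambda2(H^L)^{-1}\big)$ is optimal among all admissible controls, and
\begin{equation}\label{V}
V(t,x;w)=L_t(x-w)^2+\frac\lambda2\,\E_t\int_t^T\ln\det\frac{H^L}{\pi\lambda}\,dv-(w-z)^2 .
\end{equation}
\end{theorem}

\begin{proof}
Under a linear policy the last two terms of \eqref{wealth} do not depend on the state, and they exist by Lemma \ref{eval}. So \eqref{wealth} is a linear equation with a unique solution. The nonnegative process $PX^2$ has drift $\tr(H^PC)$. Fatou's lemma gives $\sup_\varsigma\E[P_\varsigma X_\varsigma^2]<\infty$. Since $L\le P$, the policy is admissible, and Lemma \ref{ident} gives \eqref{Vpi}.

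For any admissible control, apply Lemma \ref{ident} with $K=K^*$, and then \eqref{gibbs}. The cost equals the right side of \eqref{V} plus $\lambda\E_t\int_t^T\KL(\pi_v\|\bpi^*(\cdot;v,X_v,w))\,dv$. The last term is nonnegative. It vanishes under $\bpi^*$, which is regular by (A3).
\end{proof}

\section{Policy Iteration with Errors}

Let $\bpi$ be a regular linear policy with gain $K$, and let $H$, $\tilde K$ and $R$ belong to $P=P^K$. By \eqref{d1} and \eqref{gibbs}, the entropy-regularized Hamiltonian of $V^{\bpi}$ is minimized by $\tilde{\bpi}=\cN(-\tilde K(x-w),\frac\lambda2H^{-1})$. This is the update of \citet{WZ}. We allow the agent to miss the gain and to use
\begin{equation}\label{update}
\hat{\bpi}=\cN\Big(-\hat K(x-w),\ \frac\lambda2H^{-1}\Big)
\end{equation}
for some other gain $\hat K$.\footnote{Errors in the covariance do not propagate, because $P^K$ depends on $K$ alone. They affect only the integral in \eqref{Vpi} for the current policy, so we leave them out.} With $X=\cE^{\hat K}_{\tau,\cdot}$, define
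\[
\hat P_\tau:=\E_\tau[X_T^2],\qquad
D_\tau:=\E_\tau\int_\tau^T|K-\tilde K|_H^2X^2\,dt,\qquad
N_\tau:=\E_\tau\int_\tau^T|\hat K-\tilde K|_H^2X^2\,dt .
\]
Thus $\sqrt{D_\tau}$ is the length of the exact step and $\sqrt{N_\tau}$ is the error. Both are averaged along the trajectory of the new gain. Given $\eta,\kappa\in[0,1)$, we call $\hat{\bpi}$ an \emph{$(\eta,\kappa)$-update} of $\bpi$ if, for every $\tau$, these three quantities are finite and
\begin{equation}\label{error}
\sqrt{N_\tau}\le\eta\sqrt{D_\tau}+\kappa\sqrt{\hat P_\tau}\, .
\end{equation}

The parameter $\eta$ is the forcing term of inexact Newton methods (\citealp{DES}). The parameter $\kappa$ allows for errors, such as sampling errors, that do not shrink with the step. Every predictable $\hat K$ with $|\hat K-\tilde K|_H\le\eta|K-\tilde K|_H$ gives an $(\eta,0)$-update. Indeed, it is a gain by Lemma \ref{eval}, and \eqref{d1} with Fatou's lemma gives $\hat P_\tau+(1-\eta^2)D_\tau\le P_\tau$. In particular, the exact update always exists, and it is a $(0,0)$-update.

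\subsection{A policy improvement theorem}

A \emph{benchmark} on $[\tau,T]$ is a pair $(Y,U)$, where $Y$ is a classical wealth process and $U$ is a martingale with $U_T\ge Y_T^2$. A regular gain $K$ is \emph{within $s$} of the benchmark if
\[
(1-s^2)P^KY^2\le U\quad\text{on }[\tau,T].
\]
This means that switching from $Y$ to $K$ at any time costs at most $U/(1-s^2)$.

When $\eta+2\kappa<1$, put
\[
s_*:=\frac{\kappa}{1-\eta-\kappa}\in[0,1).
\]
The map $F$ in \eqref{F} is increasing on $[0,1]$, and
\begin{equation}\label{Fs}
s-F(s)=\frac{(1-s)\big((1-\eta-\kappa)s-\kappa\big)}{1+\eta s}.
\end{equation}
Hence its iterates satisfy $F^n(s)\downarrow s_*$ for every $s\in[s_*,1)$.

\begin{theorem}[Policy Improvement Theorem]\label{PIT}
Let $\eta+2\kappa<1$, and let $\hat{\bpi}$ be an $(\eta,\kappa)$-update of a regular linear policy $\bpi$. Let $s\in[s_*,1)$ and $\hat s=F(s)$.
\begin{itemize}
\item[\rm(a)] $\hat{\bpi}$ is a regular linear policy. If $\kappa=0$, then $V^{\hat{\bpi}}\le V^{\bpi}$.
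\item[\rm(b)] If $K$ is within $s$ of a benchmark, then $\hat K$ is within $\hat s$ of the same benchmark.
\item[\rm(c)] If $\varepsilon(K)\le s$, then $\varepsilon(\hat K)\le\hat s$ and, for all $(t,x)$,
\begin{equation}\label{gap}
0\le V^{\hat{\bpi}}(t,x;w)-V(t,x;w)\le\frac{\hat s^2}{1-\hat s^2}\Big(L_t(x-w)^2+\lambda d\,(T-t)\Big).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $X=\cE^{\hat K}_{\tau,\cdot}$. By \eqref{d1},
\begin{equation}\label{dI}
PX^2\ \text{ has the pathwise integrable drift }\ \big(|\hat K-\tilde K|_H^2-R\big)X^2 .
\end{equation}
Localization and Fatou's lemma give, for each stopping time $\varsigma\ge\tau$,
\[
\E_\tau\Big[P_\varsigma X_\varsigma^2+\int_\tau^\varsigma RX^2dt\Big]\le P_\tau+N_\tau .
\]
Take $\varsigma=T$ and use $N_\tau\le(\eta^2+\kappa^2)(D_\tau+\hat P_\tau)$. We get
\begin{equation}\label{crude}
\hat P_\tau+D_\tau\le P_\tau/(1-\eta^2-\kappa^2).
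\end{equation}
So $\hat P_\tau$ and $N_\tau$ are bounded uniformly in $\tau$, and $\sup_\varsigma\E[L_\varsigma X_\varsigma^2]<\infty$. Lemma \ref{ident}, with the gain $K^*$, gives $\hat P_\tau\ge L_\tau$. Thus $\hat K$ is regular and $\hat P=P^{\hat K}$.

Write $\hat H=H^{\hat P}$. By \eqref{crude}, $\tr(H^{-1}\hat H)$ is bounded. The entropy of \eqref{update} is integrable, by (A3) and $H^L\le H\le\|P\|c$. Hence $\hat{\bpi}$ is regular. If $\kappa=0$, then $N_\tau\le D_\tau$, so $\hat P\le P$ and $\hat H\le H$. In this case $V^{\hat{\bpi}}\le V^{\bpi}$ follows from \eqref{Vpi} and \eqref{gibbs}.

\smallskip
(b) The hypotheses persist if we add a positive constant to $U$, if we increase $s$, and if we then increase $\kappa$ slightly. The conclusion is preserved in the limit. We may therefore assume that $U$ is bounded away from zero, that $\kappa>0$, and that $s>s_*>0$. A benchmark restricts to a benchmark from any later stopping time. So it suffices to prove the required inequality at the initial time $\tau$. Put
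\[
\delta=1-s^2,\qquad r=\delta PY^2/U\in[0,1],\qquad X=\cE^{\hat K}_{\tau,\cdot}.
\]
Note that $r_T\le\delta$. Let $m$ and $\vartheta$ be the holdings of $X$ and $Y$. We use two constants $\beta\in(0,1)$ and $\theta\in[0,1]$, to be chosen in Step 3.

\emph{Step 1: a sup-convolution.} Consider
\[
\Psi:=\sup_{k\in\mathbb R}\Big\{P(X+kY)^2-\frac{k^2U}{\beta\delta}\Big\}
=f\Big(PX^2,\ PXY,\ \frac{U}{\beta\delta}-PY^2\Big),
\]
where $f(y_1,y_2,y_3)=y_1+y_2^2/y_3$. The third argument equals $(1-\beta r)U/(\beta\delta)$, which is bounded away from zero. The supremum is attained at $k=y_2/y_3$, and there
\begin{equation}\label{Psi}
X+kY=\frac{X}{1-\beta r},\qquad \Psi=\frac{PX^2}{1-\beta r}.
\end{equation}

The three arguments of $f$ have locally integrable suprema. This follows from \eqref{dI}, from $PY^2\le U/\delta$, and from $2|PXY|\le PX^2+PY^2$. So each of them is a local martingale plus the integral of its drift. The function $f$ is smooth and convex on $\{y_3>0\}$, with gradient $(1,2k,-k^2)$. Hence the second order and jump terms in It\^o's formula for $\Psi$ form a nondecreasing process. By \eqref{d1}, \eqref{d2} and \eqref{Psi}, the first order term is a local martingale plus the time integral of
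\[
\big|m+k\vartheta+\tilde K(X+kY)\big|_H^2-R(X+kY)^2\ \ge\ -\frac{RX^2}{(1-\beta)^2}.
\]
Therefore $(1-\beta)^2\Psi+\int_\tau^\cdot RX^2dt$ is a local martingale plus a nondecreasing process.

\emph{Step 2: the Bellman function.} For $y\in[0,1]$ let
\[
\varphi(y):=1-\frac{\theta(1-\beta)^2}{1-\beta y}.
\]
This function is positive and nonincreasing. The function $y\varphi(y)$ is nondecreasing, since its derivative is $1-\theta(1-\beta)^2/(1-\beta y)^2\ge0$. Put
\[
\Phi:=\varphi(r)PX^2=PX^2-\theta(1-\beta)^2\Psi\ge0 .
\]
By \eqref{dI} and Step 1, the process
\[
\Phi-\int_\tau^\cdot\big(|\hat K-\tilde K|_H^2-(1-\theta)R\big)X^2\,dt
\]
is a local martingale minus a nondecreasing process. Localize, and apply Fatou's lemma to $\Phi$ and monotone convergence to the two integrals. Since $\Phi_T\ge\varphi(\delta)X_T^2$, we obtain
\begin{equation}\label{key}
\varphi(\delta)\hat P_\tau\le\varphi(r_\tau)P_\tau+N_\tau-(1-\theta)D_\tau .
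\end{equation}

\emph{Step 3: the constants.} Set
\[
\mu=\frac{\kappa+\eta s}{1+\eta s},\qquad \ell=s(1-\mu),\qquad
\beta=\frac{\mu}{\hat s},\qquad \theta=1-\frac{\eta\mu}{\ell}.
\]
Then $0<\mu<1$, and direct substitution gives
\[
\mu=\eta\ell+\kappa,\qquad 1-\hat s=\delta(1-\mu),\qquad \hat s=\mu+s\ell=s^2+\mu\delta .
\]
In particular $\beta\in(0,1)$. The condition $s\ge s_*$ is equivalent to $\mu\le\ell$, so $\theta\in[1-\eta,1]$. By \eqref{error} and the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
N_\tau\le(\eta\ell+\kappa)\Big(\frac\eta\ell D_\tau+\kappa\hat P_\tau\Big)=(1-\theta)D_\tau+\mu\kappa\hat P_\tau .
\end{equation}

Next, $1-\beta=s\ell/\hat s$ and $1-\beta\delta=s^2/\hat s$. Hence $\varphi(1)=1-\theta s\ell/\hat s$ and $\varphi(\delta)=1-\theta\ell^2/\hat s$. Using $(1-\mu)(1+\hat s)=1-\mu^2+\ell^2$, we find
\[
(1-\mu)(1+\hat s)\varphi(1)=1-\mu^2+\ell^2-\theta\ell^2\,\frac{1+\hat s}{\hat s}
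=\varphi(\delta)-\mu^2+\eta\mu\ell=\varphi(\delta)-\mu\kappa .
\]
Together with \eqref{key} and \eqref{CS}, this gives $(1-\mu)(1+\hat s)\varphi(1)\hat P_\tau\le\varphi(r_\tau)P_\tau$. Multiply by $\delta Y_\tau^2/U_\tau$ to get
\[
(1-\hat s^2)\,\varphi(1)\,\frac{\hat P_\tau Y_\tau^2}{U_\tau}\le r_\tau\varphi(r_\tau)\le\varphi(1).
\]
This proves (b).

\smallskip
(c) For any $\tau$, take $Y=\cE^{K^*}_{\tau,\cdot}$ and $U=LY^2$. This is a benchmark, and $K$ is within $s$ of it. Part (b) gives $(1-\hat s^2)\hat P_\tau\le L_\tau$, so $\varepsilon(\hat K)\le\hat s$. By Theorem \ref{opt},
\begin{equation}\label{diff}
V^{\hat{\bpi}}-V=(\hat P_t-L_t)x^2+\frac\lambda2\,\E_t\int_t^T\Xi\,dv,\qquad
\Xi:=\tr(H^{-1}\hat H)-d+\ln\frac{\det H}{\det H^L}.
\end{equation}
We know that
\begin{equation}\label{Hbounds}
(1-s^2)H\le H^L\le H,\qquad (1-\hat s^2)\hat H\le H^L,\qquad s^2\le\hat s .
\end{equation}
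So the eigenvalues $y_i$ of $H^{-1}H^L$ lie in $[1-s^2,1]$, and
\[
y_i-1-\ln y_i\le\frac{s^4}{2(1-s^2)}\le\frac{s^4}{1-s^4}\le\frac{\hat s^2}{1-\hat s^2}.
\]
Consequently
\begin{equation}\label{Xi}
\Xi\le\sum_{i=1}^d\Big(\frac{y_i}{1-\hat s^2}-1-\ln y_i\Big)\le\frac{2d\,\hat s^2}{1-\hat s^2},
\end{equation}
and \eqref{gap} follows.
\end{proof}

Step 1 is the reason why no market constant appears. The excess cost of $K$ is the residual accumulated along the optimal trajectory. An update, on the other hand, earns the residual along its own trajectory. Analyses of approximate policy iteration commonly connect the two through a bound on a likelihood ratio (\citealp{Munos}). Here the linearity of the wealth equation lets us add the two trajectories, and the maximizing combination stays within a fixed multiple of $X$.

\subsection{Global stability and convergence}

We now iterate Theorem \ref{PIT}. Write $K_n$ and $C_n$ for the gain and covariance of $\bpi_n$, and put $P^n=P^{K_n}$ and $H^n=H^{P^n}$.

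\begin{theorem}\label{conv}
Let $\eta+2\kappa<1$. Let $\bpi_0$ be any regular linear policy, and let each $\bpi_{n+1}$ be an $(\eta,\kappa)$-update of $\bpi_n$.
\begin{itemize}
\item[\rm(a)] If $s_0:=\max\{\varepsilon(K_0),s_*\}<1$, then $\varepsilon(K_n)\le F^n(s_0)$. For $n\ge1$, the policy $\bpi_n$ satisfies \eqref{gap} with $\hat s=F^n(s_0)$.
\item[\rm(b)] Without any condition on $\varepsilon(K_0)$, we have $(1-s_*^2)\limsup_nP^n\le L$. For each $(t,x)$, almost surely,
\[
\limsup_{n\to\infty}\big(V^{\bpi_n}-V\big)(t,x;w)\le\frac{s_*^2}{1-s_*^2}\Big(L_t(x-w)^2+\lambda d\,(T-t)\Big).
\]
\item[\rm(c)] Suppose in addition that the $n$th step is an $(\eta,\kappa_n)$-update with $\kappa_n\to0$. Then $V^{\bpi_n}(t,x;w)\to V(t,x;w)$ a.s. Moreover, $K_n$ and $C_n$ converge in $d\mathbb P\,dt$-measure to the gain and covariance of $\bpi^*$.
\item[\rm(d)] Suppose that the updates are exact and $K_0=0$. If $\E[\sup_tL_t^{1-p}(\cE^{K^*}_{0,t})^2]<\infty$ for some $p\ge1$, then $P^n_0-L_0=O\big((n2^{-n})^p\big)$.
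\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem \ref{PIT}(c) by induction.

(b) Fix $\tau$ and $\delta\in(0,1-s_*^2]$. Let $Y$ be a classical wealth process with $Y_\tau=1$ and $\E[\sup Y^2]<\infty$. Put
\[
U_t=\E_t\big[Y_T^2+\delta\|P^0\|\sup Y^2\big].
\]
Then $K_0$ is within $\sqrt{1-\delta}$ of $(Y,U)$. Theorem \ref{PIT}(b) gives
\[
\big(1-F^n(\sqrt{1-\delta})^2\big)P^n_\tau\le\E_\tau\big[Y_T^2+\delta\|P^0\|\sup Y^2\big].
\]
The choice $Y\equiv1$ shows that $M:=\sup_n\|P^n\|<\infty$. Now let $n\to\infty$, then let $\delta\to0$, and then let $Y$ run through the sequence \eqref{approx}. We obtain $(1-s_*^2)\limsup_nP^n_\tau\le L_\tau$. By the section theorem, this holds a.s.\ at all times simultaneously.

The inequality therefore passes to the integrands in \eqref{gH}. By dominated convergence, $(1-s_*^2)H^n-H^L$ is bounded above by matrices that tend to zero, for a.e.\ $(\omega,t)$. Fix $s\in(s_*,1)$. For a.e.\ $(\omega,t)$ and all large $n$, the pair $(H^n,H^{n+1})$ then satisfies \eqref{Hbounds} with $\hat s=s$. Let $\Xi_n$ be the corresponding integrand in \eqref{diff}. By \eqref{Xi}, after letting $s\downarrow s_*$,
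\[
\limsup_n\Xi_n\le2d\,s_*^2/(1-s_*^2).
\]
By \eqref{crude}, we also have $\Xi_n\le d/(1-\eta^2-\kappa^2)+\ln\det(Mc)-\ln\det H^L$. This bound is integrable by (A3). Fatou's lemma in \eqref{diff} proves (b).

(c) Apply (b) to tails of the sequence, with $\kappa$ arbitrarily small. This gives $V^{\bpi_n}\to V$, $P^n\to L$ boundedly, and $H^n\to H^L$ a.e. So the covariances converge.

Fix $t$. The expectations of the three terms in \eqref{dist}, for $K=K_n$ and $\tau=t$, tend to zero. By Lemma \ref{ident}, $L(\cE^{K_n}_{t,\cdot}-\cE^{K^*}_{t,\cdot})^2$ is a submartingale. Doob's inequality shows that $\cE^{K_n}_{t,\cdot}\to\cE^{K^*}_{t,\cdot}$ uniformly in probability. The middle term of \eqref{dist} then shows that $K_n\to K^*$ in measure on $\{(\omega,v):v>t,\ \cE^{K^*}_{t,v}\ne0\}$. As $t$ runs through the rationals these sets cover almost every $(\omega,v)$, because $(K^*)'\Delta S=1$ at only finitely many times on each path.

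(d) Take $Y=\cE^{K^*}_{0,\cdot}$ and $U_t=L_tY_t^2+\delta^p\,\E_t[\sup L^{1-p}Y^2]$, with $\delta\in(0,1)$. Since $P^0=1$ and $\delta\le L+\delta^pL^{1-p}$, the gain $K_0$ is within $\sqrt{1-\delta}$ of $(Y,U)$. Here $F(s)=s^2$, so
\[
\big(1-e^{-\delta2^n}\big)P^n_0\le L_0+\delta^p\,\E[\sup L^{1-p}Y^2].
\]
For large $n$, choose $\delta=pn2^{-n}$.
\end{proof}

We note three consequences. First, suppose that the coefficients and $K_0$ are deterministic. Then $P^0$ has no martingale part, and the first exact update has gain $c^{-1}b=K^*$. The second has the optimal covariance. This recovers the two-step theorem of \citet{WZ}.

Second, $\sqrt{1/L_t-1}$ is the best conditional Sharpe ratio over $[t,T]$ (\citealp{CK}). If it never exceeds $\varrho$ and $K_0=0$, then exact updates give
\[
\varepsilon(K_n)^2\le\Big(\frac{\varrho^2}{1+\varrho^2}\Big)^{2^n}\qquad\text{for all }n\ge0 .
\]

Third, bounds on $P^n_0$ carry over to the constrained problem. Suppose that $P^n_0<1$, and put $e_n=\E[\cE^{K_n}_{0,T}]$. Trade the mean of $\bpi_n$ from wealth $x_0$, with $w$ chosen so that the target $z$ is met. The terminal variance is
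\[
(z-x_0)^2\,\frac{P^n_0-e_n^2}{(1-e_n)^2}\le(z-x_0)^2\,\frac{P^n_0}{1-P^n_0}.
\]
With $L_0$ in place of $P^n_0$, the right side is the efficient variance.

\section{Examples}

\subsection{The worst case: a defaultable asset}

We show that neither the map $F$ nor the condition $\eta+2\kappa<1$ can be improved.

\begin{theorem}\label{sharp}
For every $s_0\in(0,1)$ there is a one-asset market satisfying {\rm(A1)--(A3)} with the following property. For all $\eta,\kappa\in[0,1)$ there is a sequence of regular linear policies, each an $(\eta,\kappa)$-update of the preceding one, such that $K_0=0$ and
\[
\varepsilon(K_n)=\sqrt{1-L_0/P^n_0}=F^n(s_0)\qquad\text{for all }n\ge0 .
\]
If $\eta+2\kappa\ge1$, then $V^{\bpi_n}(0,x;w)\to\infty$ for every $x\ne w$.
\end{theorem}

\begin{proof}
Let $\nu$ be Lebesgue measure on $E=(0,\infty)$, and put $h_t=1/(T-t)$. Let $\zeta$ be the first time at which $J$ has an atom $(t,e)$ with $e\le h_t$. Then $\zeta$ is uniform on $(0,T)$. On $\{\tau<\zeta\}$, the variable $\Theta_\tau=\int_\tau^\zeta h_t\,dt$ is standard exponential, conditionally at time $\tau$. Put $\alpha=1/(1-s_0)$ and $j_*=2-1/\alpha$, and let
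\[
dS_t=\alpha h_t\one_{\{t\le\zeta\}}\,dt-d\one_{\{t\ge\zeta\}}+\one_{\{t>\zeta\}}\,dW_t .
\]
We have $c=h$ before the default time $\zeta$ and $c=1$ after it, so (A1) holds. Assumption (A2) holds with $Z_T=\alpha e^{-(\alpha-1)\Theta_0}$. Proposition \ref{CKprop} and the Cauchy--Schwarz inequality give $L_\tau\ge Z_\tau^2/\E_\tau[Z_T^2]$. Thus $L\ge j_*/\alpha$ before default and $L=1$ from default on. In particular, (A3) holds.

Consider the gains $K=(j-1)\one_{\{t\le\zeta\}}$ with constant $j\ge1$, and write $j=j_*/(1-s)$. The gain $0$ corresponds to $s=-s_0$. The process $\cE^K_{\tau,\cdot}$ is bounded, so $K$ is regular by Lemma \ref{ident}. On $\{\tau<\zeta\}$ we have $\cE^K_{\tau,T}=je^{-\alpha(j-1)\Theta_\tau}$. Hence $P^K=1$ from default on, and before default $P^K$ is the constant
\[
p=\frac{j^2}{1+2\alpha(j-1)}=\frac{j_*}{\alpha(1-s^2)} .
\]
The case $s=0$ shows that $L=j_*/\alpha$ before default. Therefore $\varepsilon(K)=\sqrt{1-L_0/P^K_0}=|s|$.

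By \eqref{gH}, $H=c$ and $g=(\alpha p-1)h\one_{\{t\le\zeta\}}$. So $\tilde K$ has the same form as $K$, with
\[
\tilde j=\alpha p=\frac{j_*}{1-s^2},\qquad |j-\tilde j|=|s|\,\tilde j .
\]
Let $\hat K$ be another gain of this form, with parameters $\hat j$, $\hat s$ and $\hat p$. On $\{\tau<\zeta\}$,
\[
\E_\tau\int_\tau^\zeta h_t(\cE^{\hat K}_{\tau,t})^2\,dt=\frac{1}{1+2\alpha(\hat j-1)}=\frac{\hat p}{\hat j^2}.
\]
Condition \eqref{error} thus reads $|\hat j-\tilde j|\le\eta|s|\tilde j+\kappa\hat j$. It holds with equality for $\hat j=\tilde j(1+\eta|s|)/(1-\kappa)$, that is, for $\hat s=F(|s|)$. Make this choice at every step. The resulting policies are regular because $H=c$ throughout.

If $\eta+2\kappa\ge1$, then \eqref{Fs} shows that $F(s)>s$ on $[0,1)$. Hence $F^n(s_0)\uparrow1$ and $P^n_0\to\infty$. By Theorem \ref{opt}, $V^{\bpi_n}(0,x;w)\ge P^n_0(x-w)^2+V(0,w;w)$, which proves the last claim.
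\end{proof}

\subsection{Policies that are not regular and linear}

The bound on $P^K$ in the definition of regularity cannot be dropped. Our example is in the spirit of the constructions of \citet{DS} and \citet{CK2}. Let $W=(W^1,W^2)$ and $S=W^1$, so that $L\equiv1$. Put $M^i_t=\int_0^t(T-v)^{-1/2}dW^i_v$, and let $\zeta<T$ be the first zero of $1+M^1+M^2$. Define
\[
K_t=(T-t)^{-1/2}\one_{\{t\le\zeta\}},\qquad P_t=\exp\big(1+M^1_{t\wedge\zeta}+M^2_{t\wedge\zeta}\big)\ge P_T=1 .
\]
Then $P(\cE^K_{0,\cdot})^2$ is $e$ times the stochastic exponential of $M^2-M^1$, stopped at $\zeta$. It is a true martingale, because $\zeta$ is independent of $M^2-M^1$. Hence $P_\tau=\E_\tau[(\cE^K_{\tau,T})^2]$, and $\cE^K_{0,\cdot}$ is bounded in $L^2$ over stopping times. Formula \eqref{gH} gives $H^{-1}g=K$. So exact improvement leaves $K$ unchanged, although $P_0=e>L_0$.

Linearity matters too. The PIT of \citet{WZ} covers nonlinear policies whose value function belongs to $C^{1,2}([0,T)\times\mathbb R)\cap C^0([0,T]\times\mathbb R)$ and has $V^{\bpi}_{xx}>0$. The update need not inherit this hypothesis.

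\begin{theorem}\label{break}
Let $dS_t=\rho\,dt+dW_t$, with any $\rho\in\mathbb R$. There is an admissible Gaussian feedback policy $\bpi$ whose value function satisfies the above hypothesis, and whose update
\[
\tilde{\bpi}=\cN\big(-\rho V^{\bpi}_x/V^{\bpi}_{xx},\ \lambda/V^{\bpi}_{xx}\big)
\]
is admissible, but for which $V^{\tilde{\bpi}}$ does not satisfy the hypothesis.
\end{theorem}

\begin{proof}
Here $L_t=e^{-\rho^2(T-t)}$. Take a smooth even function $\phi$ with $\phi(0)=0$, $0\le\phi''\le\phi''(0)=1$, and $\phi''=0$ outside $[-1,1]$. For $k\ge1$ put $\phi_k(x)=k^{-3}\phi(k^2x)$. Then $|\phi_k'|\le1/k$ and $0\le\phi_k''\le\phi_k''(0)=k$. For a constant $A$, define
\[
v=V+(T-t)(\phi_k+A),\qquad
Q=-v_t+\frac{\rho^2v_x^2}{2v_{xx}}-\frac\lambda2\ln\frac{v_{xx}}{2\pi\lambda},\qquad
\tilde m=-\frac{\rho v_x}{v_{xx}} .
\]
The expression $Q$ vanishes when $v$ is replaced by $V$. For $|x|\ge k^{-2}$ we have $v_{xx}=V_{xx}$ and $|v_x|\ge|V_x|$. In that region $Q\ge A$, and $Q$ is affine in $|x|$. On the remaining compact set, $Q-A$ is bounded and does not depend on $A$. So we can fix $A$ such that $Q\ge1$ everywhere.

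Let $\bpi=\cN\big(\tilde m+\sqrt{2Q/v_{xx}},\ \lambda/v_{xx}\big)$. Its mean and standard deviation are Lipschitz in $x$, and its entropy is bounded. It is therefore admissible. By construction $v$ solves its evaluation equation, so $V^{\bpi}=v$ by It\^o's formula. The update $\tilde{\bpi}=\cN(\tilde m,\lambda/v_{xx})$ is admissible for the same reasons.

Let $X$ follow $\tilde{\bpi}$ from $X_0=0$. Below, the $O(\cdot)$ bounds are uniform in $k$. Since $v_{xx}\ge2L_0$ and $|v_x|\le2|x|+T$, we have $\sup_t\E[X_t^2]=O(1)$. The process $(T-t)\phi_k(X_t)$ vanishes at $0$ and at $T$. It\^o's formula gives
\[
\frac\lambda2\,\E\int_0^T\frac{(T-t)\phi_k''}{v_{xx}}\,dt\le\E\int_0^T\big(\phi_k+T|\rho\tilde m\phi_k'|\big)\,dt=O(1/k),
\]
where the integrands are evaluated at $(t,X_t)$. Since $v_{xx}=2L_t+(T-t)\phi_k''\le2+Tk$, it follows that $\E\int_0^Tv_{xx}\,dt=O(1)$. Hence
\[
V^{\tilde{\bpi}}(0,0)=\E[X_T^2]+\frac\lambda2\,\E\int_0^T\ln\frac{v_{xx}}{2\pi e\lambda}\,dt
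\]
is bounded above uniformly in $k$.

Suppose that $V^{\tilde{\bpi}}$ satisfies the hypothesis. Then it solves its evaluation equation classically. At $x=0$ we have $\tilde m=0$ and $V^{\tilde{\bpi}}_{xx}>0$, so that equation gives
\[
-V^{\tilde{\bpi}}_t(t,0)\ge\frac\lambda2\ln\frac{(T-t)k}{2\pi e\lambda}.
\]
Integrating in $t$, we obtain $V^{\tilde{\bpi}}(0,0)\ge\frac{\lambda T}{2}\ln k-O(1)$. This is a contradiction for large $k$.
\end{proof}

\section{Conclusions}

We have found the exact worst-case effect of an inexact policy improvement step in the exploratory MV problem, for errors above the level $\kappa/(1-\eta-\kappa)$. For regular linear policies it is described by the map $F$, which involves only the two error levels. When $\eta+2\kappa<1$ the iteration is stable in every market satisfying (A1)--(A3), and it converges to the optimal Gaussian policy if the additive errors vanish. When $\eta+2\kappa\ge1$ it can diverge.

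Several questions remain. We have not estimated how much data a learning rule needs in order to satisfy \eqref{error}. Our extremal market has a jump, and we do not know whether markets without jumps tolerate larger errors. Finally, Theorem \ref{break} shows that a global theory for nonlinear policies will need an update that does not rely on convexity of the current value function.

\end{document}
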